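# An iterative algorithm for denoising geodesic distances at the minimax rate in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks and dissimilarity data are often modelled by sampling $n$ points from an unknown $d$-dimensional Riemannian manifold and recording one noisy function of each pairwise distance. Under bounded curvature, the best published algorithm recovers the distances to accuracy $n^{-2/(d+5)}$, up to logarithms. We give a polynomial-time algorithm whose root mean square error is $O(n^{-1/2}+n^{-5/(d+5)})$ in every dimension $d\ge2$, and we prove that no estimator improves on this by more than a constant factor. The problem therefore has no statistical–computational gap. The algorithm alternately refines a Riemannian metric and the positions of the nodes. For $d>5$, it resolves the metric at a scale finer than the spacing of the sample.

## 1 Introduction

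Latent space models explain a network, or a table of dissimilarities, by hidden positions of its nodes. In the Riemannian version, $n$ points are drawn from an unknown $d$-dimensional manifold. For each pair, one observes a random variable whose mean is a function of the geodesic distance. Noisy distance measurements and soft random geometric graphs are the standard examples. The task is to recover the distances.

Fefferman et al. (2020) showed that this is possible under bounds on the curvature, the injectivity radius and the diameter. Up to logarithms, later algorithms reached the errors $n^{-1/(2d+2)}$ (Fefferman et al., 2025), $n^{-1/(d+2)}$ (Huang et al., 2025) and $n^{-2/(d+5)}$ (Huang et al., 2026a). The known lower bound is roughly $n^{-6/d}$ (Huang et al., 2025). These works leave open the optimal accuracy and whether it can be reached efficiently. For general metric measure spaces, the results of Huang et al. (2026b) suggest a computational gap.

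Existing algorithms average observations over nearby sample points. However, the geodesics joining the sample points fill the manifold much more densely than the points do. To exploit this we fit the metric itself. This is a non-convex problem with polynomially many unknowns, and its solution is defined only up to diffeomorphism.

**Our contributions.**

- We give a polynomial-time algorithm with root mean square error $O(n^{-1/2}+n^{-5/(d+5)})$. It needs no bound on the derivatives of the curvature, no smoothness of the sampling density, and only a bi-Lipschitz link function.
- We prove a matching lower bound. Neither bound has a logarithmic factor, and the parametric rate is attainable exactly when $d\le5$.
- We show that each refinement step contracts the error, although bounded curvature is the borderline regularity for linearizing the distance. The proof rests on half-derivative estimates for the geodesic ray transform that involve no derivative of the curvature.

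**Related work.** Alternating between global parameters and node-wise updates, and deducing a contraction from a few conditions on the error terms, is an established method in clustering (Lu & Zhou, 2016; Gao & Zhang, 2022; Braun et al., 2022). Here the labels are continuous and the global parameter is a metric. We measure progress with the matching loss (Auer et al., 1995; Kakade et al., 2011), and we initialize with the row distance of Zhang et al. (2017).

Our linearization bound is a tangential cone condition in the sense of Hanke et al. (1995). The gain of half a derivative is classical for velocity averages (Golse et al., 1988) and for ray transforms of smooth metrics (Assylbekov & Stefanov, 2018). Our version uses the operators of Guillemin & Kazhdan (1980), a telescoping argument of the kind used by Paternain & Salo (2020), and the decomposition of tensors into potential and solenoidal parts (Sharafutdinov, 1994). Tarikere & Zhou (2023) study statistical travel time tomography with known boundary endpoints.

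**Notation.** We write $d_g$ for the distance and $\mathrm{Rm}_g$ for the covariant curvature tensor of a metric $g$. The $H^s$ norm is $\|\cdot\|_s$, so $\|\cdot\|_0$ is the $L^2$ norm. The $W^{2,2d}$ norm is $\|\cdot\|_W$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the model parameters $d,\Lambda$. Constants in $\lesssim_r$ may also depend on a small length $r$ introduced in Section 3.

## 2 The statistical framework

Fix $d\ge2$ and $\Lambda>1$. The data are generated as follows.

- **The manifold** $(M,g^*)$ is smooth, closed, connected and $d$-dimensional. It satisfies $|\mathrm{sec}|\le\Lambda$, $\mathrm{inj}\ge1/\Lambda$ and $\mathrm{diam}\le\Lambda$.
- **The latent points** $X_1,\dots,X_n$ are i.i.d. from a law $\mu$ whose density with respect to the volume lies in $[1/\Lambda,\Lambda]$.
- **The observations** $Y_{ij}=Y_{ji}$, $i<j$, are independent given the latent points. The law of $Y_{ij}$ depends only on $\{X_i,X_j\}$. It has mean $p(d_{g^*}(X_i,X_j))$ and sub-Gaussian norm at most $\Lambda$.

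The link $p$ is known, can be evaluated efficiently, and has slopes in $[1/\Lambda,\Lambda]$ on $[0,\Lambda]$. A decreasing link is handled by changing the sign of $Y$. The manifold, its topology, $\mu$ and the latent points are unknown.

The **error** of an estimator is

$$\mathrm{err}(\hat d)=\Big(\tbinom n2^{-1}\sum_{i<j}\big(\hat d_{ij}-d_{g^*}(X_i,X_j)\big)^2\Big)^{1/2}.$$

Put $\alpha=\max\{2,(d+5)/5\}$, so that $n^{-1/\alpha}\asymp n^{-1/2}+n^{-5/(d+5)}$.

**Reference manifolds.** The manifolds above fall into finitely many diffeomorphism types (Cheeger, 1970). On each type, their metrics are precompact modulo diffeomorphisms in the $C^1$ and weak $W^{2,q}$ topologies, for every finite $q$ (Anderson, 1990). Weakly convergent sequences are bounded. Hence there are finitely many smooth manifolds $(N,\bar g)$ and a constant $C_0$ such that each $(M,g^*)$ is isometric to some $(N,g)$ with

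$$C_0^{-1}\bar g<g<C_0\bar g,\qquad \|g\|_W<C_0. \tag{1}$$

Norms and derivatives of tensors refer to $\bar g$ unless stated otherwise. We fix a finite atlas on each $N$, with chart images inside the unit cube.

## 3 How to fit a metric between the sample points?

Algorithm 1 maintains a metric $g^{(t)}$ on a reference manifold and a position $x_i^{(t)}$ for each node. It uses three linear operators.

**The ray transform.** For the current metric $g$ and a symmetric 2-tensor $u$, let $Iu(y,y')=\int u(\dot\gamma,\dot\gamma)\,ds$, where $\gamma$ is the minimizing unit-speed geodesic from $y$ to $y'$. Then $\frac12Iu$ is the derivative of $d_g$ in the direction $u$. Let $I^\rho u$ be the same integral with a piece of length $\rho$ removed at each end. For a unit tangent vector $z$, let $I_su(z)$ be the integral along the geodesic of length $s$ issued from $z$. With $\|\cdot\|$ the $L^2$ norm on the unit tangent bundle, set

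$$[u]^2=\frac1r\int_{2r}^{4r}\|I_su\|^2\,ds .$$

**The linearized curvature.** Let $L$ be the derivative of $g\mapsto\mathrm{Rm}_g$ at $\bar g$. In any chart, the second derivatives of $g$ enter $\mathrm{Rm}_g$ linearly and with constant coefficients. Hence

$$|\mathrm{Rm}_g-Lg|\lesssim1\quad\text{whenever } g\asymp\bar g\text{ and }\|g\|_{C^1}\lesssim1. \tag{2}$$

A curvature bound can therefore be imposed as a convex constraint.

**A frequency cutoff.** Take a partition of unity $(\chi_k)$ subordinate to the atlas, and cutoffs $\tilde\chi_k$ equal to $1$ near the support of $\chi_k$. To define $\Pi_\sigma u$, expand the components of $\chi_ku$ in Fourier series, apply a smooth low-pass filter at frequency $1/\sigma$, multiply by $\tilde\chi_k$, and sum over $k$. For symmetric 2-tensors, the range lies in an explicit space $V_\sigma$ of dimension $O(\sigma^{-d})$.

The filter is a convolution with a rescaled Schwartz kernel. So $\Pi_\sigma$ is uniformly bounded on $L^2$, $C^0$, $C^1$ and $W^{2,2d}$. Since the principal part of $L$ has constant coefficients, we also have

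$$\begin{gathered}
\|u-\Pi_\sigma u\|_s\lesssim\sigma^{2-s}\|u\|_2\quad(s=-1,0),\qquad \|u-\Pi_\sigma u\|_\infty\lesssim\sigma\|u\|_{C^1},\\
\|L\Pi_\sigma u-\Pi_\sigma Lu\|_\infty\lesssim\|u\|_{C^1},\qquad \|L\Pi_\sigma u\|_{C^1}\lesssim\sigma^{-1}(\|Lu\|_\infty+\|u\|_{C^1}).
\end{gathered} \tag{3}$$

### 3.1 The refinement mechanism

The constants $A,\kappa,\lambda,r,B,b,\varepsilon_0,\delta,\sigma_0,C_*$ are chosen in this order. Capital letters are large, the others are small, and none depends on $n$. Set

$$\varepsilon_t=\varepsilon_0(1-\lambda/4)^t,\qquad \ell_t=b\varepsilon_t^{2/5},\qquad \rho_t=b\varepsilon_t^{1/5},\qquad \sigma_t=\sigma_0A^{-2t}\le\varepsilon_t .$$

Let $T$ be the last index with $\varepsilon_T\ge C_*n^{-1/\alpha}$, and let $n_t=\lfloor\lambda n(1-\lambda/4)^{T-t}/50\rfloor$.

At step $t$, with $g=g^{(t)}$, let $\mathcal U_t$ be the convex set of $u\in V_{\sigma_t}$ such that

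$$\begin{gathered}
[u]\le A\varepsilon_t,\qquad \|u\|_0\le B\varepsilon_t^{4/5},\qquad \|u\|_W\le B,\\
\|L(g+u)\|_\infty\le A,\qquad \|L(g+u)\|_{C^1}\le1/\sigma_{t+1}.
\end{gathered} \tag{4}$$

Each node is assigned a chart containing a fixed-size neighbourhood of $x_i^{(0)}$. Its *box* is the ball of radius $r^2$ around $x_i^{(0)}$ in that chart. A pair is *active* if $d_{g^{(0)}}(x_i^{(0)},x_j^{(0)})\in[r,5r]$.

> **Algorithm 1 (Iterative refinement of metric and positions)**
>
> **Input:** $Y$ and a training set of $\lfloor n/3\rfloor$ nodes.
>
> Use half of the training set to compute $N$, $g^{(0)}$ and the $x_i^{(0)}$ (Section 3.2). Then, for $0\le t<T$, with $g=g^{(t)}$ and $x_i=x_i^{(t)}$:
>
> 1. Take two new disjoint batches $\mathcal B,\mathcal B'$ of $n_t$ training nodes. Put
> $$\hat Z_{ij}=r^{-d}\mathbf 1_{\{ij\text{ active}\}}\big(Y_{ij}-p(d_g(x_i,x_j))\big).$$
> 2. Set $g^{(t+1)}=g+\lambda\hat u$, where $\hat u$ maximizes over $\mathcal U_t$ the linear function
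> $$\hat J(u)=n_t^{-2}\sum_{i\in\mathcal B,\,j\in\mathcal B'}\hat Z_{ij}\,(I^{\rho_t}\Pi_{\ell_t}u)(x_i,x_j).$$
> 3. For each node $i$ not yet used for training, compute $\hat m_i=n_t^{-1}\sum_{j\in\mathcal B}\hat Z_{ij}\,\partial_1d_g(x_i,x_j)$. Set $x_i^{(t+1)}=x_i+\lambda\hat e_i$, where $\hat e_i$ maximizes $\hat m_i\cdot e-\kappa|e|^2$ subject to $x_i+e$ lying in the box.
>
> **Output:** $\hat d_{ij}=d_{g^{(T)}}(x_i^{(T)},x_j^{(T)})$ for $i,j$ outside the training set.

We run the algorithm with three disjoint training sets. Each pair avoids at least one of them and receives its estimate from the first such run.

**Remark 1.** All geodesics from a node pass through a small ball around it. The observations therefore overweight such balls once $\ell_t$ falls below the sample spacing, and removing the ends of the geodesics corrects this. The constraint on $\|u\|_0$ makes the removed pieces negligible. A main step of the proof is to show that a good update satisfies this constraint.

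**Computational cost.** There are $O(\log n)$ steps, so $1/\sigma_t$ and $\dim V_{\sigma_t}$ are polynomial in $n$. The analysis only compares $\hat u$ with one tensor $u^\circ$, which has bounded Fourier coefficients and satisfies (4) with a factor $2$ to spare. We may thus bound the coefficients polynomially. Derivatives of $g^{(t)}$ of any fixed order are then polynomially bounded.

The geodesic flow has a bounded differential, because the curvature and the Christoffel symbols are bounded. Geodesics, distances and the norms in (4) can therefore be computed to any inverse polynomial accuracy on polynomial-size grids. The ellipsoid method finds $\hat u\in\mathcal U_t$ with $\hat J(\hat u)\ge\hat J(u^\circ)-r\varepsilon_t^2$. The conditions of Section 4.1 tolerate these errors, so the total time is polynomial in $n$, with an exponent depending on $d$ and $\Lambda$.

### 3.2 Initialization

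Constant accuracy is enough to start.

**Lemma 1.** *Fix $\delta>0$ and a set $\mathcal I$ of $\lfloor n/6\rfloor$ nodes. A polynomial-time procedure uses the observations within $\mathcal I$ to select a pair $(N,g^{(0)})$ from a finite list that depends only on $d,\Lambda,\delta$. This metric satisfies (1) and $|\mathrm{sec}|<\Lambda+1$. For each $i\notin\mathcal I$, the procedure computes $x_i^{(0)}\in N$ using in addition $(Y_{ij})_{j\in\mathcal I}$.*

*With probability $1-o(1)$ over the variables within $\mathcal I$, a diffeomorphism identifies $M$ with $N$ so that:*

1. *$\|g^*-g^{(0)}\|_{C^1}\le\delta$;*
2. *for each $i\notin\mathcal I$ and each value of $X_i$, the point $x_i^{(0)}$ is within $\delta$ of $X_i$ with conditional probability at least $1-n^{-2}$.*

## 4 Theoretical analysis

Section 4.1 derives a contraction from three conditions. Section 4.2 gives the resulting guarantee, and Section 4.3 shows that it is optimal.

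### 4.1 Analysis principle

Condition on the latent points and mutual observations of the training nodes used so far. The remaining nodes, together with their current positions, are then i.i.d. Consider two independent such nodes, with latent points $X,X'$ and current positions $x,x'$. Primes refer to the second node, and $\mathbb E'$ integrates over it. Define

$$\langle f,h\rangle_{\rm act}=r^{-d}\,\mathbb E[\mathbf 1_{\rm active}\,fh],$$

and let $\|\cdot\|_{\rm act}$ be the associated norm. With $d^*=d_{g^*}(X,X')$, put

$$\Delta=d^*-d_g(x,x'),\qquad Z=p(d^*)-p(d_g(x,x')),$$

$$\mathcal L_t=r^{-d}\,\mathbb E\Big[\mathbf 1_{\rm active}\int_{d^*}^{d_g(x,x')}\big(p(s)-p(d^*)\big)\,ds\Big].$$

The bounds on the slopes of $p$ give

$$\mathcal L_t\asymp\|\Delta\|_{\rm act}^2\asymp\|Z\|_{\rm act}^2,\qquad \mathcal L_t\le\langle Z,\Delta\rangle_{\rm act}.$$

If step $t$ changes the fitted distance by $h$, they also give

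$$\mathcal L_{t+1}\le\mathcal L_t-\langle Z,h\rangle_{\rm act}+\tfrac\Lambda2\|h\|_{\rm act}^2. \tag{5}$$

For a vector $e$ attached to each node, define

$$Pe=\partial_1d_g(x,x')\cdot e+\partial_2d_g(x,x')\cdot e',\qquad m=r^{-d}\,\mathbb E'[\mathbf 1_{\rm active}\,Z\,\partial_1d_g(x,x')].$$

After a successful initialization, $\mathbb E'\mathbf 1_{\rm active}\lesssim r^d$. Therefore

$$\langle Z,Pe\rangle_{\rm act}=2\,\mathbb E[m\cdot e],\qquad\|Pe\|_{\rm act}^2\lesssim\mathbb E|e|^2,\qquad\mathbb E|m|^2\lesssim\mathcal L_t .$$

In the following conditions, $\varepsilon=\varepsilon_t$, ray transforms are evaluated at $(x,x')$, and the two current batches are held fixed.

**Condition 1 (descent direction).** There are $u^\circ\in\mathcal U_t$ and $e^\circ$, with $x+e^\circ$ in the box, such that

$$\mathbb E|e^\circ|^2\lesssim\varepsilon^2,\qquad\|\Delta-\tfrac12Iu^\circ-Pe^\circ\|_{\rm act}\lesssim r\varepsilon .$$

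**Condition 2 (sampling error).**

$$\sup_{u\in\mathcal U_t}|\hat J(u)-\langle Z,Iu\rangle_{\rm act}|\lesssim r\varepsilon^2,\qquad\mathbb E|\hat m-m|^2\lesssim r^2\varepsilon^2 .$$

**Condition 3 (linearization error).** With $\hat h=\frac12I\hat u+P\hat e$,

$$\|I\hat u\|_{\rm act}\lesssim\varepsilon,\qquad\|h-\lambda\hat h\|_{\rm act}\lesssim r\big(\varepsilon+(\mathbb E|\hat e|^2)^{1/2}\big).$$

**Theorem 1.** *Suppose that $\mathcal L_t\le\varepsilon_t^2$ and that Conditions 1–3 hold. If $\kappa$, $\lambda/\kappa^2$ and $r/(\lambda\kappa)$ are small enough, then $\mathcal L_{t+1}\le\varepsilon_{t+1}^2$ and $\mathbb E|\hat e|^2\lesssim\varepsilon_t^2/\kappa^2$.*

*Proof.* Comparing $\hat e$ with $0$ gives $|\hat e|\le|\hat m|/\kappa$. This proves the second claim and shows that $\|\hat h\|_{\rm act}\lesssim\varepsilon/\kappa$. Comparing $\hat e$ with $e^\circ$ and $\hat u$ with $u^\circ$, Condition 2 gives

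$$\mathbb E[m\cdot\hat e]\ge\mathbb E[m\cdot e^\circ]-O(\kappa+r/\kappa)\varepsilon^2,\qquad\langle Z,I\hat u\rangle_{\rm act}\ge\langle Z,Iu^\circ\rangle_{\rm act}-O(r)\varepsilon^2 .$$

By Condition 1, $\langle Z,\hat h\rangle_{\rm act}\ge\mathcal L_t-O(\kappa+r/\kappa)\varepsilon^2$. Then (5) and Condition 3 yield

$$\mathcal L_{t+1}\le(1-\lambda)\mathcal L_t+O\big(\lambda\kappa+r/\kappa+\lambda^2/\kappa^2\big)\varepsilon^2\le(1-\lambda/2)\varepsilon^2\le\varepsilon_{t+1}^2.\qquad\blacksquare$$

### 4.2 Convergence guarantees

**Theorem 2.** *For every $d\ge2$, $\Lambda>1$ and $\nu>0$, the constants can be chosen so that Algorithm 1 runs in time polynomial in $n$ and has the following property. For all large $n$ and every model of Section 2, with probability at least $1-\nu$,*

$$\mathrm{err}(\hat d)\le C(d,\Lambda,\nu)\,\big(n^{-1/2}+n^{-5/(d+5)}\big).$$

*Sketch of proof.* At each step, we choose coordinates in which the true manifold is aligned with the current positions. The difference of the two metrics splits into a part that only moves nodes and a part bounded in $H^2$. The ray transform gains half a derivative, so $\ell^{-d}$ coefficients describe the second part up to a distance error $\ell^{5/2}$. Estimating them costs $\ell^{-d/2}/n$, and estimating positions costs $n^{-1/2}$. The full proof is in Appendix B.

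### 4.3 Minimax lower bound

**Theorem 3.** *Let $\Lambda\ge\Lambda_0(d)$. Suppose that an observation at distance $s$ has law $Q_s$, with $\mathrm{KL}(Q_s,Q_{s'})\le C(s-s')^2$. There is $c>0$ such that, for all large $n$,*

$$\inf_{\hat d}\ \sup_{M,g^*,\mu}\ \mathbb P\Big(\mathrm{err}(\hat d)\ge c\,\big(n^{-1/2}+n^{-5/(d+5)}\big)\Big)\ge c .$$

The assumption covers Gaussian noise, and random graphs whose edge probabilities are bounded away from $0$ and $1$. The proof is in Appendix C.

**Existing theoretical results.** To our knowledge, the best published bound on $\mathrm{err}$ is the one implied by Huang et al. (2026a). Theorem 2 raises its exponent from $2/(d+5)$ to $\min\{1/2,5/(d+5)\}$. Their guarantee is stronger in other respects: it is uniform over pairs, and it allows sparse graphs, unknown links and measures without an upper density bound. Our algorithm also has a large running-time exponent and a hard-wired list of initial metrics, so we do not claim that it is practical.

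## 5 Future work

Our analysis does not determine the optimal error for the worst pair under bounded curvature. It would also be useful to learn the link along with the metric, to treat sparse graphs, and to make the running-time exponent independent of $\Lambda$.

# Supplementary Material

Appendices A, B and C prove Lemma 1, Theorem 2 and Theorem 3. Appendix D contains the deterministic geometric lemmas and can be read first.

## A Proof of Lemma 1

**Approximate isometries.** Let $\mathcal G$ be the set of smooth metrics on the reference manifolds that satisfy (1) and $|\mathrm{sec}|<\Lambda+1$. It is precompact in $C^{1,1/3}$. A *$\delta'$-isometry* is a map that distorts distances by at most $\delta'$ and has $\delta'$-dense image.

We claim that, for small $\delta'$, every $\delta'$-isometry $M\to(N,g)$ with $g\in\mathcal G$ is within $\delta/2$ of a smooth diffeomorphism $\psi$ satisfying $\|\psi_*g^*-g\|_{C^1}\le\delta$.

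Otherwise, take counterexamples with $\delta'\to0$ and represent their domains by members of $\mathcal G$. Along a subsequence, both metrics converge in $C^{1,1/3}$ and the maps converge uniformly to an isometry. An isometry between $C^{1,1/3}$ metrics is a $C^2$ diffeomorphism (Taylor, 2006). A smooth approximation of it in $C^2$ serves as $\psi$ for all late terms, a contradiction.

**Landmarks.** Split $\mathcal I$ into nearly equal parts $S_1,S_2,S_3$. For $i,i'\notin S_1\cup S_2$, define the pseudometric

$$\varrho(i,i')=\max_{k\in S_2}\Big|\frac1{|S_1|}\sum_{j\in S_1}(Y_{ij}-Y_{i'j})Y_{kj}\Big|.$$

Write $p_y=p(d_{g^*}(y,\cdot))\in L^2(\mu)$. By Bernstein's inequality and a net of $M$, the following hold with probability $1-o(1)$:

- The latent points of each part are $o(1)$-dense.
- Uniformly in $k\in S_2$, we have $\sum_{j\in S_1}Y_{kj}^2\lesssim n$.
- Uniformly in $k\in S_2$ and $y\in M$, we have $|S_1|^{-1}\sum_{j\in S_1}p_y(X_j)Y_{kj}=\langle p_y,p_{X_k}\rangle+o(1)$.

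A sub-Gaussian bound then shows, with failure probability at most $n^{-2}$ per node, that

$$\varrho(i,i')=\sup_y|\langle p_{X_i}-p_{X_{i'}},p_y\rangle|+o(1).$$

Put $s=d_{g^*}(X_i,X_{i'})$. The supremum is $O(s)$. Taking $y=X_i$ and $y=X_{i'}$ shows that it is at least $\frac12\|p_{X_i}-p_{X_{i'}}\|^2$. Integrating over the ball of radius $s/4$ around $X_i$ bounds this below by a multiple of $s^{d+2}$.

Fix a small $\tau$, and take a maximal $\tau$-separated subset of $S_3$ as landmarks. Assign each node outside $S_1\cup S_2$ to its closest landmark for $\varrho$. The number of cells is bounded. Each has latent diameter $O(\tau^{1/(d+2)})$ and contains a constant fraction of $S_3$. Averaging the unused observations within $S_3$ over pairs of cells, and inverting $p$, gives the landmark distances up to $O(\tau^{1/(d+2)})$.

**Selection.** Let the list be a fine finite $C^0$-net of $\mathcal G$, chosen in $\bigcup_\sigma V_\sigma$. A constant-size search finds a metric in the list and a placement of the landmarks that is nearly dense and nearly reproduces their estimated distances. The true manifold shows that a solution exists. For small $\tau$, every solution defines a $\delta'$-isometry. Place each node at its landmark and apply the claim. ∎

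## B Proof of Theorem 2

### B.1 The induction hypothesis

Condition on the success of Lemma 1 for every node. The nodes outside $\mathcal I$ remain i.i.d., their density changes by a factor $1+o(1)$, and the conditional laws of their mutual observations are unchanged.

Interpolation gives $\|u\|_{C^1}\lesssim\|u\|_0^{c'}\|u\|_W^{1-c'}$ for some $c'=c'(d)>0$. So there is $c=c(d)>0$ with

$$\|u\|_{C^1}\lesssim_r\varepsilon_t^{c}\quad\text{for all }u\in\mathcal U_t. \tag{6}$$

These bounds are summable in $t$. Take $\varepsilon_0,\delta,\sigma_0$ small. Then (4), (6) and convexity show that every $g=g^{(t)}$ satisfies

$$\|g-g^*\|_{C^1}\le r^4,\quad\|g\|_W\le C_0+Bt,\quad\|Lg\|_\infty\le A,\quad\|Lg\|_{C^1}\le1/\sigma_t. \tag{7}$$

By (2), for small $r$ these metrics are *tame* in the sense of Appendix D, with constants independent of $A$. We prove by induction that

$$\mathcal L_t\le\varepsilon_t^2,\qquad\mathbb E|x^{(t)}-X|^2\le r^{d+10}. \tag{8}$$

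This holds at $t=0$ for small $\delta$. Assume it at step $t$ and drop the index. The box constraint gives $|x-X|\lesssim r^2$ surely. So all versions of the distance of an active pair agree up to $O(r^2)$.

### B.2 A change of coordinates

The position $x$ is a rough random function of $X$. The next lemma replaces it by a regular one.

**Lemma 2.** *There is a smooth diffeomorphism $F$ of $N$ such that, in charts,*

$$|F-\mathrm{id}|\lesssim r^5,\qquad|\partial F-\mathrm{Id}|\lesssim r,\qquad|\partial^2F|\lesssim1,\qquad\mathbb E|F(X)-x|^2\lesssim\varepsilon^2 .$$

*Proof.* Fix a smooth nonzero $\chi\ge0$ supported in $[2,4]$. For $|z-y|\lesssim r^2$, define

$$k(y,y')=r^{-d-1}\chi\big(d_{g^*}(y,y')/r\big)\,(\exp^{\bar g}_y)^{-1}(y'),$$

$$\Theta(y,z)=\mathbb E'\big[k(y,X')\big(d_{g^*}(y,X')-d_g(z,x')\big)\big].$$

By (G1) in Appendix D, up to $O(r)$ the matrix $\partial_z\Theta$ equals

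$$r^{-d-1}\,\mathbb E'\Big[\chi\big(d_{g^*}(y,X')/r\big)\frac{(X'-y)(X'-y)^\top}{|X'-y|_{g(y)}}\Big]\,g(y).$$

This matrix and its inverse are bounded, by the density bounds. So $\Theta(y,\cdot)$ is bi-Lipschitz. By (7), (8) and Cauchy–Schwarz, $|\Theta(y,y)|\lesssim r^5$. Hence $\Theta(y,\cdot)$ has a unique zero $F(y)=y+O(r^5)$, which is smooth in $y$.

Consider $\Theta(y,y+h)$ as a function of $(y,h)$. For $j\le2$, the $j$th $y$-derivative of $k$ is $O(r^{-d-j})$. By (G1), that of the difference of distances is $O(r^{2-j})$. So the first $y$-derivative of $\Theta(y,y+h)$ is $O(r)$ and the second is $O(1)$. Its other second derivatives are $O(1/r)$. Implicit differentiation gives the bounds on $\partial F$ and $\partial^2F$. Being $C^1$-close to the identity, $F$ is a diffeomorphism.

Finally, $|x-F(X)|^2\lesssim|\Theta(X,x)|^2\lesssim r^{-d}\,\mathbb E'[\mathbf 1_{\rm active}\Delta^2]$. Take expectations. ∎

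From now on, $y=F(X)$ and $y'=F(X')$. Their densities are $\asymp1$. Active pairs have $d_g(y,y')\in[r/2,6r]$, and all pairs with $d_g(y,y')\in[2r,4r]$ are active. For a function $f$ of two points, (G3) gives

$$\|f(y,y')\|_{\rm act}\lesssim\sup_{r/2\le s\le6r}\|f_s\|,\qquad\|f(x,x')-f(y,y')\|_{\rm act}\lesssim\varepsilon\,\mathrm{Lip}(f). \tag{9}$$

Here the Lipschitz constant is taken locally, over pairs at distance in $[r/10,10r]$.

### B.3 Condition 1

**Linearization.** Let $g'=F_*g^*$, $u=g'-g$ and $D=d_{g'}-d_g$. The metric $g'$ is tame, has curvature $O(1)$, and satisfies $\|u\|_\infty\lesssim r$. By (G1),

$$\Delta=D(y,y')+P(y-x)+O\big(r|y-x|+r|y'-x'|\big). \tag{10}$$

Thus $\|D(y,y')\|_{\rm act}\lesssim\varepsilon$. Lemma 4 and (9) give

$$[u]\lesssim\varepsilon,\qquad\|(D-\tfrac12Iu)(y,y')\|_{\rm act}\lesssim r\varepsilon. \tag{11}$$

**Removing the potential part.** All differential operators in this step belong to $\bar g$. Let $\nabla^s$ be the symmetrized derivative of 1-forms and $\beta u=\operatorname{div}u-\frac12\nabla\operatorname{tr}u$. Define

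$$w=-2(r^{-2}+\nabla^*\nabla)^{-1}\beta u,\qquad v=u-\nabla^sw .$$

For a 1-form $\psi$, the tensor $\phi=\beta^*(r^{-2}+\nabla^*\nabla)^{-1}\psi$ satisfies $\|\phi\|_1+\|\phi\|_0/r\lesssim\|\psi\|_0$. Lemma 3 and duality give $\|w\|_0\lesssim[u]\lesssim\varepsilon$. Elliptic regularity gives $\|w\|_W\lesssim_r\|u\|_{C^1}\lesssim1$. Hence $\|w\|_{C^1}\lesssim_r\varepsilon^c$.

The connections of $g$ and $\bar g$ differ by a bounded tensor. So along a $g$-geodesic,

$$I_s\nabla^sw=w(\dot\gamma(s))-w(\dot\gamma(0))+O\Big(\int_0^s|w|\Big). \tag{12}$$

In particular $[v]\lesssim\varepsilon$, and $\|v\|_{-1}\lesssim_r\varepsilon$ by Lemma 3.

**Regularity of $v$.** The tensor $2\nabla^sw$ is a Lie derivative of $\bar g$. By naturality of curvature, $2L\nabla^sw$ is the same Lie derivative of $\mathrm{Rm}_{\bar g}$, which is $O(\|w\|_{C^1})$. Since $g+v=g'-\nabla^sw$, (2) gives

$$\|L(g+v)\|_\infty\lesssim1, \tag{13}$$

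with a constant independent of $A$.

The identity $2\beta\nabla^sw=-\nabla^*\nabla w+\mathrm{Ric}(w)$ shows that $\beta v=-\frac12(r^{-2}w+\mathrm{Ric}(w))$. The formula for the linearized Ricci tensor reads

$$\nabla^*\nabla v=2\operatorname{tr}(Lv)-2\nabla^s\beta v+(\text{terms of order zero in }v),$$

where $\operatorname{tr}$ is the Ricci contraction. Elliptic estimates in $L^{2d}$ and in $H^{-2}$ now yield

$$\|v\|_W\lesssim_r1,\qquad\|v\|_0\lesssim_r\|Lv\|_{-2}+\varepsilon .$$

Interpolation gives $\|v\|_1\lesssim_r\|v\|_0^{1/2}$. Hence Lemma 7 implies

$$\|v\|_0^2\lesssim_r\varepsilon\|v\|_0^{3/4}+(C_0+Bt)^2\varepsilon\|v\|_0+\varepsilon^2 .$$

For small $\varepsilon_0$, we have $(C_0+Bt)^2\varepsilon_t^{1/5}\le1$ for all $t$. Therefore $\|v\|_0\lesssim_r\varepsilon^{4/5}$, with a constant independent of $B$. It follows that $\|v\|_{C^1}\le1$.

**Feasibility.** Take $u^\circ=\Pi_\sigma v$. By (3), $\|u^\circ-v\|_0\lesssim_r\varepsilon^2$. So the first three constraints in (4) hold for large $A$ and $B$. Next,

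$$L(g+u^\circ)=\Pi_\sigma L(g+v)+(1-\Pi_\sigma)Lg+(L\Pi_\sigma-\Pi_\sigma L)v .$$

By (3), (7) and (13), this is bounded independently of $A$. The same bounds give $\|L(g+u^\circ)\|_{C^1}\le CA/\sigma$, with $C$ independent of $A$. For large $A$ and $B$, all five constraints thus hold with a factor $2$ to spare.

Set $e^\circ=y-x+\frac12g(y)^{-1}w(y)$. Then $\mathbb E|e^\circ|^2\lesssim\varepsilon^2$. The point $x+e^\circ$ is within $O(r^5+\delta+\|w\|_\infty)$ of $x^{(0)}$, so it lies in the box. Finally, (10), (11), (12) and (G1) give

$$\|\Delta-\tfrac12Iv(y,y')-Pe^\circ\|_{\rm act}\lesssim r\varepsilon .$$

By (6), (9) and (G2), replacing $Iv(y,y')$ with $Iu^\circ(x,x')$ costs at most $r\varepsilon$ when $\varepsilon_0$ is small. This proves Condition 1.

### B.4 Condition 2

**Bias.** For $u\in\mathcal U_t$, put $k_u=I^\rho\Pi_\ell u$. We compare it with $Iu$ using (9).

- The removed ends contribute $O(\rho\|u\|_0)$.
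- The term $I(u-\Pi_\ell u)$ contributes $\lesssim_r\ell^{5/2}$, by Lemma 6 and (3).
- Passing from $(y,y')$ to $(x,x')$ costs $\lesssim_r\varepsilon^{1+c}$, by (G2) and (6).

Choosing $b$ and then $\varepsilon_0$ small, we obtain

$$\|k_u-Iu\|_{\rm act}\le r\varepsilon,\qquad\|Iu\|_{\rm act}\lesssim\varepsilon . \tag{14}$$

It remains to compare $\hat J(u)$ with its mean $\langle Z,k_u\rangle_{\rm act}$. Hoeffding's decomposition writes the difference as a degenerate term plus two linear terms.

**The degenerate term.** It is linear in $k_u$ and is an average of $n_t^2$ uncorrelated variables. So its variance is $\lesssim_r\|k_u\|_{\rm act}^2/n_t^2$. The functions $k_u$ span a space of dimension $O(\ell^{-d})$. Expand them in an orthonormal basis and apply Cauchy–Schwarz. The expected supremum over $\mathcal U_t$ is then

$$\lesssim_r\varepsilon\,\ell^{-d/2}/n_t .$$

**The linear terms.** Each is a centred average, over one batch, of $\phi_u=r^{-d}\,\mathbb E'[\mathbf 1_{\rm active}Z\,k_u(x,x')]$. Let $\bar Z^2=r^{-d}\,\mathbb E'[\mathbf 1_{\rm active}Z^2]$, so that $\mathbb E\bar Z^2\lesssim\varepsilon^2$.

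Define $\tilde\phi_u$ by replacing $k_u(x,x')$ with $k_u(x,y')$. By (G2), (6) and Lemma 2,

$$\sup_{u\in\mathcal U_t}|\phi_u-\tilde\phi_u|\lesssim_r\varepsilon^{1+c}\bar Z .$$

The integral $k_u(x,\cdot)$ only involves points at distance at least $\rho$ from $x$. Polar coordinates around $x$ therefore give, for every $u\in L^2$,

$$|\tilde\phi_u|\lesssim_r\bar Z\,\rho^{(1-d)/2}\|u\|_0 .$$

Thus $u\mapsto\tilde\phi_u$ is a random element of the dual of $L^2$, with second moment $\lesssim_r\varepsilon^2\rho^{1-d}$. Averaging $n_t$ independent copies divides its variance by $n_t$. Since $\|u\|_0\le B\varepsilon^{4/5}$, the expected supremum of each linear term is

$$\lesssim_r\varepsilon^{2+c}+\varepsilon^{9/5}\rho^{(1-d)/2}n_t^{-1/2}.$$

**Probability of failure.** The vector $\hat m$ is an average of $n_t$ conditionally independent terms with mean $m$. Hence $\mathbb E|\hat m-m|^2\lesssim_r1/n_t$ when the batch is also averaged out. Put $\omega_t=n_t\varepsilon_t^\alpha$ and suppose $\omega_t\ge1$. By Markov's inequality, Condition 2 fails with probability

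$$\lesssim_r\ \varepsilon^c+\frac1{n_t\varepsilon^{(d+5)/5}}+\frac1{(n_t\varepsilon^{(d+1)/5})^{1/2}}+\frac1{n_t\varepsilon^2}\ \lesssim\ \varepsilon_t^c+\omega_t^{-1/2}. \tag{15}$$

### B.5 Condition 3

The bound on $I\hat u$ is part of (14). Denote updated quantities by $+$, and put $D^+=d_{g^+}-d_g$. By (G1),

$$h=D^+(x^+,x'^+)+\lambda P\hat e+O(r|\hat e|+r|\hat e'|),\qquad\mathrm{Lip}(D^+)\lesssim r .$$

Replacing $D^+(x^+,x'^+)$ with $D^+(y,y')$ therefore costs $O(r\varepsilon+r(\mathbb E|\hat e|^2)^{1/2})$. By Lemma 4, (6), (9) and (G2), the function $D^+(y,y')$ is within $O(r\varepsilon)$ of $\frac\lambda2I\hat u(x,x')$. This proves Condition 3.

### B.6 Conclusion

Theorem 1 propagates the first part of (8). It also bounds the total $L^2$ displacement of a node by $O(\sum_t\lambda\varepsilon_t/\kappa)=O(\varepsilon_0/\kappa)$. This gives the second part for small $\varepsilon_0$ and $\delta$.

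The batches fit in the training set, since $2\sum_tn_t\le4n/25$. Moreover,

$$\omega_t\gtrsim\lambda C_*^\alpha(1-\lambda/4)^{-(\alpha-1)(T-t)}.$$

So the probabilities (15) sum to $\lesssim_r\varepsilon_0^c+1/C_*$, which we make smaller than $\nu/10$.

At time $T$, apply Lemma 2 and (11) once more. The last claim of Lemma 4 covers pairs at all distances, and gives

$$\mathbb E\big(d_{g^*}(X,X')-d_{g^{(T)}}(x,x')\big)^2\lesssim\|D\|_{L^2(N\times N)}^2+\mathbb E|y-x|^2\lesssim_r\varepsilon_T^2 .$$

We have $\varepsilon_T\le2C_*n^{-1/\alpha}$. Markov's inequality and a union bound over the three runs finish the proof. ∎

## C Proof of Theorem 3

We construct priors under which any estimate of a given distance has error of the claimed order with probability at least some $c'>0$. The fraction of pairs with such an error then has mean at least $c'$. It is therefore at least $c'/2$ with probability at least $c'/2$, which proves the theorem. We consider the pair $(1,2)$, with $\mu$ uniform on $\mathbb R^d/\mathbb Z^d$. Below, $b_0$ is a small constant.

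**The term $n^{-1/2}$.** Take the flat metric and reveal all latent points except $X_1$. Let $U$ be the event that $X_1-X_2$ lies within $1/100$ of $(1/8,0,\dots,0)$.

Translate $X_1$ by $b_0n^{-1/2}$ along the first axis. This preserves its law. It changes the conditional law of the data by $O(b_0)$ in total variation, by Pinsker's inequality. On $U$, it increases the distance to $X_2$ by at least $b_0n^{-1/2}/2$. An estimate cannot be within $b_0n^{-1/2}/5$ of both distances. So the error exceeds this level with probability at least $\mathbb P(U)/2-O(b_0)$.

**The term $n^{-5/(d+5)}$.** We may assume $d\ge6$. Take $h\asymp n^{-2/(d+5)}$ with $1/h$ an integer. Let $\psi\ge0$ be smooth and compactly supported, with integer translates summing to $1$. Let $\psi_k$ be the function $\psi(\cdot/h-k)$ on the torus. For $|\vartheta_k|\le2$, consider the length element

$$\Big(1+h^2\sum_k\vartheta_k\psi_k\Big)|dy| ,$$

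with distance $d_\vartheta$. Its curvature is $O(1)$. Its geodesics have Euclidean curvature $O(h)$, so those of bounded length stay within $C_1h$ of their chords. In particular there are no short geodesic loops, and these metrics belong to the model for large $\Lambda$.

Give the $\vartheta_k$ independent priors with density $\cos^2(\pi s/2)$ on $[-1,1]$. Reveal all latent points. Condition on $X_1,X_2$, and assume that their flat distance lies in $[1/8,1/4]$. This event has constant probability.

Let $\Sigma$ be the middle third of the segment joining them. There are $O(1/h)$ indices $k$ for which $\operatorname{supp}\psi_k$ meets the $C_1h$-neighbourhood of $\Sigma$. Define $\vartheta'$ by subtracting $b_0\sqrt h$ from these coordinates. Evaluating the new length on the old geodesic gives

$$d_\vartheta(X_1,X_2)-d_{\vartheta'}(X_1,X_2)\gtrsim b_0h^{5/2}. \tag{16}$$

The square root of the prior density is Lipschitz on $\mathbb R$. So the laws of $\vartheta$ and $\vartheta'$ are at Hellinger distance $O(b_0)$.

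For any pair, $|d_\vartheta-d_{\vartheta'}|\lesssim b_0h^{5/2}\tau$. Here $\tau$ is the total time that boundedly many chords joining the pair spend in a tube of radius $O(h)$ around $\Sigma$. For two uniform points, write a chord as $X+sV$ with $s\in[0,1]$, and integrate first over $V$. This gives

$$\mathbb E\tau^2\lesssim h^{d-1}\int_0^1\min\{1,(h/s)^{d-1}\}\,ds\lesssim h^d .$$

The tube is covered by $O(1/h)$ balls of radius $O(h)$, all at distance $\gtrsim1$ from $X_1$ and $X_2$. A chord from $X_1$ or $X_2$ to a uniform point thus meets it with probability $O(h^{d-2})$. Consequently, the Kullback–Leibler divergence between the data laws under $\vartheta$ and $\vartheta'$ is

$$O\big(b_0^2h^5(n^2h^d+nh^{d-2}+1)\big)=O(b_0^2).$$

For small $b_0$, the shift changes the prior and the data law by at most $1/4$ each in total variation. Consider the events that the estimate is within a third of the lower bound in (16) of $d_\vartheta(X_1,X_2)$, and of $d_{\vartheta'}(X_1,X_2)$. They are disjoint, and their probabilities differ by at most $1/2$. So the first has probability at most $3/4$. Since $h^{5/2}\asymp n^{-5/(d+5)}$, the proof is complete. ∎

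## D Technical lemmas

### D.1 Tame metrics

A smooth metric $g$ on $N$ is *tame* if $g\asymp\bar g$, $\|g\|_{C^1}\lesssim1$ and $|\mathrm{Rm}_g|\le1/r$. Throughout, $g$ is tame and $r$ is small. Bounded Christoffel symbols exclude short geodesic loops. With the curvature bound, this makes the injectivity radius larger than $10r$.

We use three standard facts about pairs at distance in $[r/10,10r]$.

- **(G1)** Let $|\cdot|_*$ be the norm of a constant matrix within $O(r)$ of $g(y)$ in a chart. For $j=0,1,2$, the $j$th derivative of $d_g(y,y')-|y-y'|_*$ in either variable is $O(r^{2-j})$. This follows from the geodesic equation and Hessian comparison. Hence moving the points by $O(r^2)$, or passing to another tame metric within $O(r)$, changes the $j$th derivative of the distance by $O(r^{2-j})$.
- **(G2)** The functions $Iu$ and $I^\rho u$, for $\rho\le r/20$, have local Lipschitz constant $O(\|u\|_{C^1})$. Indeed, Jacobi fields with bounded end values are $O(1)$ and have derivative $O(1/r)$.
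- **(G3)** For a function $f$ of two points, put $f_s(z)=f(\gamma_z(0),\gamma_z(s))$. Polar coordinates give, for $1/10\le a_1<a_2\le10$,

$$\|f\|_{[a_1,a_2]}^2:=r^{-d}\iint_{a_1r\le d_g\le a_2r}f^2\ \asymp\ \frac1r\int_{a_1r}^{a_2r}\|f_s\|^2\,ds .$$

The geodesic flow $G_s$ preserves the norm $\|\cdot\|$. We identify a symmetric 2-tensor $u$ with the function $u(z,z)$ of a unit vector $z$.

**Lemma 3.** *We have $\|I_su\|\lesssim(1+s/r)[u]$. Moreover, for every symmetric 2-tensor $\phi$,*

$$|\langle u,\phi\rangle|\lesssim[u]\,\big(\|\phi\|_1+\|\phi\|_0/r\big).$$

*Proof.* We have $I_{s'+s}u=I_{s'}u+(I_su)\circ G_{s'}$. Averaging over $s'\in[2r,3r]$ proves the first claim for $s\le r$. Subadditivity extends it to all $s$.

Let $\Psi$ be the field of quadratic forms on unit vectors such that $\int u\Psi=\langle u,\phi\rangle$ for all $u$. Then $\|\Psi\|\lesssim\|\phi\|_0$, and its derivative along the flow satisfies $\|\dot\Psi\|\lesssim\|\phi\|_1$. Now integrate over $[0,r]$ the identity

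$$\frac d{ds}\langle I_su,\Psi\circ G_s\rangle=\langle u,\phi\rangle+\langle I_su,\dot\Psi\circ G_s\rangle.\qquad\blacksquare$$

### D.2 Linearization of the distance

**Lemma 4.** *Let $g$ and $g'=g+u$ be tame, with $\|u\|_\infty\lesssim r$. Put $D=d_{g'}-d_g$. Then*

$$\sup_{s\le6r}\|D_s-\tfrac12I_su\|\lesssim r[u],\qquad[u]\lesssim\|D\|_{[2,4]},\qquad\|D\|_{L^2(N\times N)}\lesssim_r[u].$$

*Proof.* Let $R$ be the supremum in the first claim. Evaluating the $g'$-length of a $g$-geodesic $\gamma$ gives $D_s\le\frac12I_su$.

For a lower bound, put $o=\gamma(-r)$. The triangle inequality for $g'$ gives $D_s\ge D(o,\gamma(s))-D(o,\gamma(0))$. Along $\gamma$, the eikonal equations for $d_g(o,\cdot)$ and $d_{g'}(o,\cdot)$ give

$$2\,\partial_2D\cdot\dot\gamma=u(\dot\gamma,\dot\gamma)+O(|\partial_2D|^2+|u|^2). \tag{17}$$

Let $Q=\big\||\partial_2D|^2\big\|_{[1,7]}$. Both $|u|$ and $|\partial_2D|$ are $O(r)$. So taking $L^4$ norms in (17) yields $\|u\|_{L^4}^2\lesssim Q$. Integrating (17) along $\gamma$ then yields $R\lesssim rQ$.

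Fix $o$, and let $\chi$ equal $1$ on the annulus of radii $r$ and $7r$ around it. Take $\chi$ supported between the radii $r/2$ and $8r$, with $|\nabla\chi|\lesssim1/r$. On this support, (G1) gives $|\nabla D|\lesssim r$ and $|\nabla^2D|\lesssim1$. Hence

$$\int\chi^2|\nabla D|^4=-\int D\,\operatorname{div}\big(\chi^2|\nabla D|^2\nabla D\big)\lesssim\int|D|\,\chi|\nabla D|^2 .$$

By Cauchy–Schwarz and integration over $o$, we get $Q\lesssim\|D\|_{[1/2,8]}$.

Cut a minimizing $g$-geodesic into equal pieces. The value of $D$ at its endpoints is at most the sum of its values on the pieces. For a minimizing $g'$-geodesic, the reverse inequality holds. Apply this with two pieces, using polar coordinates and flow invariance for each metric. We obtain

$$\|D\|_{[1/2,8]}\lesssim\|D\|_{[1/5,5]}\lesssim[u]+R .$$

Therefore $R\lesssim r([u]+R)$, which proves the first claim. The second follows from $[u]\lesssim\|D\|_{[2,4]}+R$.

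For the third, pairs at distance at most $2r$ are covered by the first claim and Lemma 3. Cut longer geodesics into $O(1/r)$ pieces with lengths in $[r/2,r]$, and argue as above. The polar volume element is $\lesssim_r1$ by curvature comparison. ∎

### D.3 An energy inequality

We lift functions of a unit vector $e_1$ to the bundle of $g$-orthonormal frames $(e_1,\dots,e_d)$. Let $H_j$ be the horizontal vector field that transports the frame in the direction $e_j$. These fields are divergence-free, and $H_1$ generates the geodesic flow. Each $[H_1,H_j]$ is vertical, with size $O(|\mathrm{Rm}_g|)$.

Fix $j\ge2$. Rotation in the plane $(e_1,e_j)$ splits a function into Fourier modes, $f=\sum_{k\in\mathbb Z}f_k$. Subscripts on functions denote these modes for the rest of the appendix. The operators

$$\eta_\pm=\tfrac12(H_1\mp iH_j)$$

send mode $k$ to mode $k\pm1$, and $\eta_+^*=-\eta_-$. The commutator $\Omega=[\eta_+,\eta_-]=\frac i2[H_1,H_j]$ preserves modes. It satisfies

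$$\|\eta_+f_k\|^2-\|\eta_-f_k\|^2=\langle\Omega f_k,f_k\rangle. \tag{18}$$

Fix $a\lesssim_r1$ so large that Jacobi fields grow at most like $e^{as/2}$. For a smooth function or symmetric 2-tensor $u$ on $N$, define

$$f=\mathcal Ru=\int_0^\infty e^{-as}\,u\circ G_s\,ds,\qquad S^2=\|f\|\,(\|f\|+\|\nabla f\|).$$

Here $\nabla f$ is the full gradient on the frame bundle. The function $f$ is $C^1$ and satisfies $H_1f=af-u$.

**Lemma 5.** *If $u$ is a function, then $\|\eta_+f_0\|\lesssim_rS$. If $u$ is a symmetric 2-tensor, then $\|\eta_-f_3\|\lesssim_rS$.*

*Proof.* Since $H_1=\eta_++\eta_-$ and $-iH_j=\eta_+-\eta_-$, we have

$$\|\eta_+f_{k-1}\|^2-\|\eta_-f_{k+1}\|^2=\operatorname{Re}\big\langle(H_1f)_k,(-iH_jf)_k\big\rangle .$$

Put $k_0=0$ in the first case and $k_0=3$ in the second. Then $(H_1f)_k=af_k$ for $k>k_0$. Sum over $k=k_0+1,k_0+3,\dots$ and use (18). The sum telescopes and gives

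$$\|\eta_+f_{k_0}\|^2\le a\|f\|\|H_jf\|+\|f\|\|\Omega f\|\lesssim_rS^2 .$$

One more use of (18) bounds $\eta_-f_3$. ∎

### D.4 The gain of half a derivative

**Lemma 6.** *For a smooth symmetric 2-tensor $u$,*

$$\sup_{s\le6r}\|I_su\|\lesssim_r(\|u\|_{-1}\|u\|_0)^{1/2},\qquad\|\mathcal Ru\|+\|\nabla\mathcal Ru\|\lesssim_r(\|u\|_0\|u\|_1)^{1/2}.$$

*Proof.* First let $v$ be a function supported in a fixed compact subset of a chart, and put $f=\mathcal Rv$.

*Weights.* We have $e^{-as}v\circ G_s=-\partial_s(e^{-as}f\circ G_s)$. Suppose that a weight $\omega(z,s)$ satisfies $|\omega|+|\partial_s\omega|\lesssim_re^{as/2}$ for $s\le s_0$, where $s_0\le\infty$. Integration by parts gives

$$\Big\|\int_0^{s_0}e^{-as}\,\omega\,(v\circ G_s)\,ds\Big\|\lesssim_r\|\mathcal Rv\|. \tag{19}$$

A derivative of $f$ is a sum of such integrals of the $\partial_iv$. The weights are coordinates of Jacobi fields, multiplied by a chart cutoff. Thus $\|\nabla f\|\lesssim_r\sum_i\|\mathcal R\partial_iv\|$.

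*A recursion.* Let $\bar f$ be the average of $f$ over the frames at a point. Then $\nabla\bar f=\sum_j\overline{e_jH_jf}$. For $j\ge2$, only the modes $\pm1$ of $H_jf$ in the plane $(e_1,e_j)$ contribute, and

$$(-iH_jf)_1=2\eta_+f_0-af_1 .$$

Mode $-1$ is handled by conjugation. The term $j=1$ equals $a\,\overline{e_1f}$. So Lemma 5 gives $\|\bar f\|_1\lesssim_rS$.

Since $H_1$ is skew-adjoint, $a\|f\|^2=\langle v,f\rangle\lesssim\|v\|_{-1}\|\bar f\|_1$. Therefore

$$\|\mathcal Rv\|^3\lesssim_r\|v\|_{-1}^2\Big(\|\mathcal Rv\|+\sum_i\|\mathcal R\partial_iv\|\Big). \tag{20}$$

*One scale.* Let $h\le1$. Suppose that, for every $k\ge0$, all derivatives of $v$ of order $k$ have $H^{-1}$ norm at most $EC^{k^2}h^{-k}$. Put

$$q_k=E^{-1}h^{k+1/2}\max_{|\iota|\le k}\|\mathcal R\partial^\iota v\| .$$

Applying (20) to the derivatives gives $q_k^3\lesssim_rC^{2k^2}q_{k+1}$, uniformly in $k$. The $L^2$ boundedness of $\mathcal R$ gives $q_k\lesssim_rC^{(k+1)^2}h^{-1/2}$, so $\limsup_kq_k^{3^{-k}}\le1$. Iterating, and using $\sum_kk^23^{-k}<\infty$, we get $q_0\lesssim_r1$. That is, $\|\mathcal Rv\|\lesssim_rEh^{-1/2}$.

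*All scales.* Take a mollifier $\zeta$ of small support whose derivatives of order $k$ have $L^1$ norm at most $C^{k^2}$. An infinite convolution of normalized indicators of cubes with geometrically decreasing sides has this property. With $h_j=2^{-j}h$, write

$$v=v*\zeta_h+\sum_{j\ge0}v*(\zeta_{h_{j+1}}-\zeta_{h_j}).$$

The previous step applies to the first term at scale $h$, with $E\asymp\|v\|_{-1}$. It applies to the $j$th summand at scale $h_j$, with $E\asymp h_j\|v\|_0$. Summing, and choosing $h\asymp\|v\|_{-1}/\|v\|_0$, gives

$$\|\mathcal Rv\|\lesssim_rh^{-1/2}\|v\|_{-1}+h^{1/2}\|v\|_0\lesssim(\|v\|_{-1}\|v\|_0)^{1/2}. \tag{21}$$

*Tensors.* By a partition of unity, $u(\dot\gamma,\dot\gamma)$ is a sum of terms $v(\gamma)\dot\gamma^i\dot\gamma^j$. The first claim follows from (19) and (21).

A derivative of $\mathcal Ru$ has two kinds of terms. Those in which $v$ is not differentiated have norm $\lesssim_r\|u\|_0$. The others are bounded by applying (19) and (21) to the first derivatives of $v$. ∎

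### D.5 The converse estimate

**Lemma 7.** *For a smooth symmetric 2-tensor $u$,*

$$\|Lu\|_{-2}^2\lesssim_r[u]\,(\|u\|_0\|u\|_1)^{1/2}+\|g\|_W^2\,[u]\,\|u\|_0 .$$

*Proof.* Let $f=\mathcal Ru$, and use rotations in the plane $(e_1,e_2)$. The function $u(e_1,e_1)$ has only the modes $0$ and $\pm2$. These modes of the equation $H_1f=af-u$ give

$$u+H_1(f_1+f_{-1})=a(f_{-2}+f_0+f_2)-\eta_-f_3-\eta_+f_{-3}. \tag{22}$$

By Lemma 5 and conjugation, the right side has norm $\lesssim_rS$.

Let $\psi=\Phi(e_1,e_2,e_1,e_2)$, where $\Phi$ is a smooth field of algebraic curvature tensors. Then $\psi$ has mode $0$. We test (22) against

$$\Psi=(3H_2^2-H_1^2)\psi=\big(-4\eta_+^2-4\eta_-^2+2\eta_+\eta_-+2\eta_-\eta_+\big)\psi .$$

Commuting the operators gives $(H_1\Psi)_1=4\Omega\eta_+\psi+2\eta_+\Omega\psi$. When pairing this with $f_1$, we move the outer $\eta_+$ of the second term onto $f_1$, so the curvature is never differentiated. Mode $-1$ is the conjugate. Hence

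$$|\langle u,\Psi\rangle|\lesssim_rS\,\|\nabla_g^2\Phi\|_0+(\|f\|+\|\nabla f\|)\,\|\Phi\|_1 . \tag{23}$$

Write $u_{ij}=u(e_i,e_j)$. Averaging over the rotations and integrating by parts gives

$$\langle u,\Psi\rangle=\int\psi\,\big(H_2^2u_{11}+H_1^2u_{22}-(H_1H_2+H_2H_1)u_{12}\big).$$

The bracket equals $\mathcal Tu(e_1,e_2,e_1,e_2)$. Here $\mathcal Tu$ is the algebraic curvature tensor formed from the symmetrized $g$-Hessian of $u$. Up to a nonzero constant, $\mathcal T$ has the same principal part as $L$.

Sectional curvatures determine an algebraic curvature tensor. So the frame average of their product is a positive definite form on such tensors. Given a smooth 4-tensor $\phi$, we can therefore choose $\Phi$, pointwise and linearly in $\phi$, so that $\langle u,\Psi\rangle=\langle\mathcal Tu,\phi\rangle$. The coefficients of this choice are smooth functions of $g$ and $\bar g$.

Put $K=\|g\|_W$. Hölder's and Sobolev's inequalities give $\big\||\partial^2g|\,\phi\big\|_0\lesssim K\|\phi\|_1$. Thus

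$$\|\Phi\|_1\lesssim\|\phi\|_1,\qquad\|\nabla_g^2\Phi\|_0\lesssim\|\phi\|_2+K\|\phi\|_1 .$$

Moving all derivatives off $u$ shows in the same way that replacing $\mathcal T$ by the corresponding multiple of $L$ costs $O(K\|u\|_0\|\phi\|_1)$. So (23) becomes

$$|\langle Lu,\phi\rangle|\lesssim_rS\|\phi\|_2+\big(KS+K\|u\|_0+\|f\|+\|\nabla f\|\big)\|\phi\|_1 .$$

Take $\phi=(1+\nabla^*\nabla)^{-2}Lu$. Then $\|\phi\|_2\asymp\|Lu\|_{-2}$, and Lemma 3 gives $\|\phi\|_1\lesssim\|u\|_{-1}\lesssim_r[u]$. Since $f=a\int_0^\infty e^{-as}I_su\,ds$, Lemma 3 also gives $\|f\|\lesssim_r[u]$. By Young's inequality,

$$\|Lu\|_{-2}^2\lesssim_r[u]\,(\|f\|+\|\nabla f\|)+K[u]\|u\|_0+K^2[u]^2 .$$

We conclude with Lemma 6 and the bounds $[u]\lesssim\|u\|_0$ and $K\gtrsim1$. ∎
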